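# Harmless Prediction for Smoothed Online Resource Allocation in Multi-Tier Cloud Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— An operator who adds prediction to a running allocation algorithm would like the change never to raise the bill. We call a predictive controller *harmless* if it costs no more than that baseline on every input, and we ask how close to the offline optimum such a controller can be. We assume divisible resources, exact prediction of $w$ time slots, a deterministic baseline that can be simulated, and reconfiguration prices at most $r$ times the operating prices. We prove that the best competitive ratio that can be guaranteed for all baselines is exactly $(w+r)/(w-r)$ if $w>r$, and is unbounded otherwise. Our controller works for any number of tiers, and the matching lower bound needs only two clouds. For the greedy baseline, the exact ratio is the smaller of this value and $1+r$. The threshold persists if the controller may exceed the baseline by a factor $1+\delta$. As $\delta\to0$, the best ratio tends to $(w+r)/(w-r)$ when $w>r$, and grows as $\Theta((r/w)^2\log(1/\delta))$ when $w\leqslant r/2$.**

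***Index Terms*— Cloud networks, resource reconfiguration, predictive control, competitive analysis, look-ahead.**

## I. Introduction

Allocating cloud and network resources over time requires a balance between the cost of holding resources and the cost of bringing them up. Prediction helps to strike this balance, but a controller that acts on a finite window can make an investment that the next time slot ruins. It may then cost more than the prediction-free algorithm it replaced.

Jiao *et al.* [1] showed how to avoid this in multi-tier cloud networks. Their controllers RFHC and RRHC simulate a prediction-free algorithm to the end of the window, and optimize the window with its last decision pinned to the simulated one. On every input, the result costs no more than the simulated algorithm [1, Theorem 4]. We call this property *harmlessness*, and the simulated algorithm the *baseline*.

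Harmlessness passes on the competitive ratio of the baseline, but says nothing about improving it. Let $w$ be the window length, and let $r$ bound the ratio of reconfiguration price to operating price. Averaging Fixed Horizon Control (AFHC) is $(1+r/w)$-competitive [2], but makes no promise relative to a baseline. Pinning, on the other hand, need not benefit from a long window at all. Take one cloud with reconfiguration price $1$ and operating price $1/r$, and workloads $1,0,1$ in slots $w-1,w,w+1$. The rule of RFHC, applied to the greedy baseline, pins slot $w$ to zero and pays $2+2/r$ for every $w\geqslant2$. Keeping the resource costs only $1+3/r$.

This raises a question that we have not seen asked: *what is the best competitive ratio of a harmless controller?* We answer it for divisible resources, exact predictions, and deterministic baselines, with the following contributions.

We design a harmless controller with ratio $(w+r)/(w-r)$ for every $w>r$. The ratio does not depend on the network, its capacities, or the quality of the baseline. The controller ties itself to the baseline only at those slots where the baseline has so far been close to optimal. If the allocation cost of the baseline is always at most $\gamma$ times the optimum, the controller also achieves $1+(1+\gamma)r/w$ for every $w$.

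We prove that $(w+r)/(w-r)$ cannot be improved for general baselines, even with randomization, and that no finite guarantee exists for $w\leqslant r$. The obstacle already arises for greedy one-shot optimization. For $w\leqslant r+2$, no controller that is harmless with respect to it has a better worst-case ratio than greedy itself.

We then allow the cost to exceed the baseline by a factor $1+\delta$. We achieve the ratio $O((1+r/w)^2\log(1+1/\delta))$ for all $w$ and $0<\delta\leqslant1$. For $w\leqslant r/2$ and sufficiently small $\delta$, we prove that this is optimal up to an absolute constant.

## II. Model Formulation

### A. Models and Notations

*System:* A network has a finite set $\mathcal E$ of resources, namely its clouds and links. Resource $e$ has capacity $C_e$, reconfiguration price $b_e\geqslant0$, and operating price $a_{et}$ in slot $t\in\{1,\dots,T\}$. For a known $r>0$, we assume

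$$a_{et}\geqslant b_e/r,\quad\forall e,\ \forall t.\tag{1}$$

Thus holding a resource for $r$ slots costs at least as much as bringing it up. Operating prices are otherwise arbitrary.

*Workload and SLA:* The workloads of slot $t$ and the Service Level Agreements (SLAs) determine the set $K_t\subseteq\prod_e[0,C_e]$ of allocations that can carry these workloads. We use only that $K_t$ is nonempty, compact, convex, and closed under increasing coordinates up to their capacities. This covers the model of [1] with any number of tiers. There, the coordinate of a cloud is the total amount allocated at that cloud.

*Cost:* A trajectory $x$ has $x_0=0$ and $x_t\in K_t$. With $[\cdot]^+$ taken coordinatewise, its allocation, reconfiguration, and total costs over slots $s,\dots,\tau$ are

$$H_x(s,\tau)=\sum_{t=s}^{\tau}a_t\cdot x_t,\qquad M_x(s,\tau)=\sum_{t=s}^{\tau}b\cdot[x_t-x_{t-1}]^+,\qquad F_x=H_x+M_x.$$

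We omit $s$ when $s=1$, and both arguments for the whole horizon. Let $OPT(\tau)$ be the offline optimum of the first $\tau$ slots. It is nondecreasing in $\tau$, and we write $OPT=OPT(T)$.

### B. Problem Formulation

A *controller with window $w$* chooses $x_t$ knowing $(a_u,K_u)$ for all $u\leqslant t+w-1$. It also sees the end of the input once slot $T$ lies in the window. A *baseline* is a deterministic controller with window $1$, and we denote its trajectory by $A$. By simulation, a controller knows $A_u$ throughout its window.

A controller with trajectory $x$ is *$R$-competitive* if $F_x\leqslant R\cdot OPT$ on every input. It is *$\delta$-harmless* if $F_x\leqslant(1+\delta)F_A$ on every input, and *harmless* if this holds with $\delta=0$.

Fix $w$ and $r$. Let $\rho(\delta)$ be the supremum, over networks and baselines, of the best competitive ratio of a $\delta$-harmless controller. Define

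$$\theta=\frac wr,\qquad \rho_0=\begin{cases}\dfrac{w+r}{w-r},&w>r,\\[4pt] \infty,&w\leqslant r.\end{cases}$$

*Remarks:* Costs and feasible sets are convex. Hence the average of several trajectories is feasible and costs at most their average cost. In particular, a randomized controller can be replaced by its expectation, so our lower bounds also hold for expected costs.

We use two elementary facts throughout. First, starting from any allocation $q\geqslant0$ in slot $s-1$, following a trajectory $x$ in slots $s,\dots,\tau$ costs at most

$$b\cdot[x_{s-1}-q]^++F_x(s,\tau)\ \leqslant\ b\cdot x_{s-1}+F_x(s,\tau).\tag{2}$$

Second, (1) gives

$$\sum\nolimits_{t\leqslant\tau}b\cdot x_t\leqslant rH_x(\tau).\tag{3}$$

When $x^*$ is an optimal trajectory, we write $Q(s,\tau)=b\cdot x^*_{s-1}+F_{x^*}(s,\tau)$ for the bound in (2).

## III. Harmless Control and Competitiveness

### A. Key Idea

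Suppose that we optimize each window with a terminal charge for returning to the baseline. This is harmless, but the charges add a term proportional to $H_A$ to our cost bound, and $H_A$ may be far above the optimum. Dropping the charges gives AFHC, which is competitive but can be harmful.

We apply the charge only when the baseline is currently within a factor $R$ of the optimum. The charges are then affordable, because they are bounded in terms of the optimum. When the baseline is worse than that, being $R$-competitive already puts us far enough ahead of it to pay for a return.

### B. Algorithm Design

Our controller, Selectively Anchored Horizon Control (SAHC), has one parameter $R$. We call a slot $\tau\in\{1,\dots,T-1\}$ an *anchor* if

$$F_A(\tau)-b\cdot A_\tau\leqslant R\cdot OPT(\tau).\tag{4}$$

SAHC runs $w$ *threads*, indexed by $\varphi\in\{0,\dots,w-1\}$:

- Thread $\varphi$ divides the horizon into blocks by cutting after every slot $\tau<T$ with $\tau\equiv\varphi\pmod w$.
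- At the first slot of a block $[s,\tau]$, the thread chooses feasible $x_s,\dots,x_\tau$, starting from its own $x_{s-1}$. It minimizes $F_x(s,\tau)+b\cdot[A_\tau-x_\tau]^+$ if $\tau$ is an anchor, and $F_x(s,\tau)$ otherwise. It then executes this plan.
- In every slot, SAHC allocates the average of the threads' allocations.

Blocks have at most $w$ slots, so all the required information lies in the window. For the networks of [1], each plan and each value $OPT(\tau)$ is obtained from a linear program.

### C. Competitive Analysis

*Theorem 1: Let $\gamma\in(0,\infty]$ satisfy $H_A(\tau)\leqslant\gamma\,OPT(\tau)$ for all inputs and all $\tau$, where $\gamma=\infty$ imposes no condition. Let*

$$R=\min\Big\{\rho_0,\ 1+(1+\gamma)\frac rw\Big\}.$$

*If $R$ is finite, SAHC is harmless and $R$-competitive.*

*Remarks:* If the baseline is $c$-competitive, harmlessness gives the ratio $\min\{c,R\}$. Step 4.1 in [1] bounds the allocation cost of the regularized algorithm by the optimum, provided that its decisions respect the capacities. Under that proviso $\gamma=1$. SAHC then keeps the input-by-input guarantee of RFHC and RRHC, and is also $(1+2r/w)$-competitive.

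We prove the theorem in three steps.

**Step 1:** We bound the cost of a hypothetical finish at an arbitrary slot $\sigma\in\{1,\dots,T\}$. Let $x^*$ be optimal for the first $\sigma$ slots, and define $Q$ from it. For thread $\varphi$, let $s$ be the first slot of its block containing $\sigma$. Define $\widehat F_\varphi(\sigma)$ as the thread's cost through slot $s-1$, plus $Q(s,\sigma)$.

*Lemma 1:* $\frac1w\sum_\varphi\widehat F_\varphi(\sigma)\leqslant R\cdot OPT(\sigma)$.

*Proof:* Consider a block $[s',\tau']$ with $\tau'<\sigma$. Following $x^*$ is a candidate plan. By (2), the thread's cost in this block is at most $Q(s',\tau')$, plus $b\cdot A_{\tau'}$ if $\tau'$ is an anchor. Each slot $t<\sigma$ ends a block of exactly one thread. Therefore

$$\sum_\varphi\widehat F_\varphi(\sigma)\leqslant w\,OPT(\sigma)+\sum_{t<\sigma}b\cdot x_t^*+\sum_{\text{anchors }t<\sigma}b\cdot A_t.\tag{5}$$

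By (3), the first sum on the right is at most $r\,OPT(\sigma)$. The second is at most $rH_A(\bar\tau)$, where $\bar\tau$ is the last anchor before $\sigma$; it vanishes if there is none.

Since $A_0=0$, we have $M_A(\bar\tau)\geqslant b\cdot A_{\bar\tau}$. Hence (4) gives $H_A(\bar\tau)\leqslant R\cdot OPT(\bar\tau)$, and so $H_A(\bar\tau)\leqslant\min\{R,\gamma\}\,OPT(\sigma)$. Dividing (5) by $w$ yields the factor

$$1+\frac rw\big(1+\min\{R,\gamma\}\big).$$

This is at most $R$ for either choice in the definition of $R$, because a finite $\rho_0$ satisfies $\rho_0=1+\frac rw(1+\rho_0)$. □

**Step 2:** We prove competitiveness. The last block of a thread has no terminal charge, so the thread's total cost is at most $\widehat F_\varphi(T)$. Lemma 1 and convexity show that SAHC costs at most $R\cdot OPT$.

**Step 3:** We prove harmlessness. Fix a thread with trajectory $x$. For a block end $\tau<T$, let

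$$\Gamma(\tau)=F_x(\tau)+b\cdot[A_\tau-x_\tau]^+,$$

and let $\Gamma(0)=0$ and $\Gamma(T)=F_x$. If a block $[s,\tau]$ ends at an anchor or at $T$, its plan minimizes $\Gamma(\tau)$. Following $A$ is a candidate, so (2) gives

$$\Gamma(\tau)\leqslant\Gamma(s-1)+F_A(s,\tau).\tag{6}$$

If every slot before $T$ is an anchor, summing (6) gives $F_x\leqslant F_A$ for each thread, and we are done.

Otherwise, let $\sigma<T$ be the last slot that is not an anchor, and let $[s,\tau]$ be the thread's block containing it. We claim that

$$\Gamma(\tau)\leqslant\widehat F_\varphi(\sigma)+b\cdot A_\sigma+F_A(\sigma+1,\tau).\tag{7}$$

If $\tau=\sigma$, the plan costs at most $Q(s,\sigma)$ and $b\cdot[A_\sigma-x_\sigma]^+\leqslant b\cdot A_\sigma$, which gives (7). If $\tau>\sigma$, the plan minimizes $\Gamma(\tau)$. One candidate follows $x^*$ through slot $\sigma$ and follows $A$ afterwards. It has no terminal charge, and two applications of (2) give (7).

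All later blocks satisfy (6). The thread therefore costs at most $\widehat F_\varphi(\sigma)+b\cdot A_\sigma+F_A(\sigma+1,T)$. By Lemma 1, SAHC costs at most

$$R\cdot OPT(\sigma)+b\cdot A_\sigma+F_A(\sigma+1,T)<F_A(\sigma)+F_A(\sigma+1,T)=F_A.$$

The strict inequality holds because $\sigma$ violates (4). This proves Theorem 1. □

### D. Limitation of Harmless Controllers

The *greedy* baseline minimizes the cost of the current slot, given its previous allocation. It is $(1+r)$-competitive, since its cost in slot $t$ is at most $(a_t+b)\cdot x_t^*\leqslant(1+r)\,a_t\cdot x_t^*$.

*Theorem 2: We have $\rho(0)=\lim_{\delta\downarrow0}\rho(\delta)=\rho_0$. For the greedy baseline, the best ratio of a harmless controller, in the worst case over networks, is exactly $\min\{1+r,\rho_0\}$. The lower bounds need only one edge cloud and two tier-2 clouds.*

*Proof:* The upper bounds follow from Theorem 1 and from running greedy itself. For the lower bounds, choose $\beta\in(0,1)$ with $1/\beta<\rho_0$. This condition is equivalent to

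$$\kappa\triangleq1+\beta-\theta(1-\beta)>0.$$

Firstly, we define the inputs. The edge cloud has workload $1$ in every slot, and free links to two clouds of capacity $1$. Cloud 1 has reconfiguration price $1$ and operating price $1/r$. Cloud 2 has reconfiguration price $\beta$. Its operating price is $\beta/r$ in *open* slots and $1+1/r$ in *closed* slots.

Input $I$ has $T$ slots, of which only the first is closed. For $t\leqslant T-w$, input $I_t$ agrees with $I$ through slot $t+w-1$, and ends with a closed slot $L=t+w$. A controller makes the same decisions on $I$ and $I_t$ through slot $t$.

We take a baseline that uses only cloud 1 on these inputs. It costs $1+L/r$ on $I_t$. Greedy is such a baseline whenever $1/\beta<1+r$, since then $\beta(1+1/r)>1/r$.

Secondly, we bound the controller's cost on $I_t$. Let $1-m_u$ be its allocation at cloud 1 in slot $u$, so that it allocates at least $m_u$ at cloud 2. Let $\bar m=\max_{u\leqslant L}m_u$.

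- Reconfiguration costs at least $(1-m_1)+(\bar m-m_L)$ at cloud 1, and at least $\beta\bar m$ at cloud 2.
- Allocation costs at least $1/r+m_u$ in a closed slot $u$.
- Allocation costs at least $1/r-(1-\beta)m_u/r$ in an open slot $u$.

The terms $m_1$ and $m_L$ cancel. At most $w$ open slots are numbered $t$ or higher. Hence the controller exceeds the baseline by at least $\kappa\bar m-\frac1r\sum_{u<t}m_u$. Since $\bar m\geqslant m_t$, a $\delta$-harmless controller satisfies

$$\kappa m_t\leqslant\frac1r\sum_{u<t}m_u+\delta\Big(1+\frac Tr\Big),\quad\forall t\leqslant T-w.\tag{8}$$

This inequality involves only decisions through slot $t$, so it also holds on $I$.

Thirdly, we evaluate the controller on $I$. If $\delta=0$, induction in (8) gives $m_t=0$ for all $t\leqslant T-w$. The controller then pays at least $(T-w)/r$. Moving to cloud 2 in the second slot shows that $OPT\leqslant1+1/r+\beta+\beta T/r$. As $T\to\infty$, the ratio of these two bounds tends to $1/\beta$.

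For fixed $T$, (8) also gives $m_t=O(\delta)$, so $\liminf_{\delta\downarrow0}\rho(\delta)\geqslant1/\beta$. Finally, let $1/\beta$ increase to $\rho_0$, or to $\min\{1+r,\rho_0\}$ for greedy. □

*Remarks:* We have $\rho_0\geqslant1+r$ exactly when $w\leqslant r+2$. For example, let $r=w=10$. AFHC is $2$-competitive, whereas no controller that is harmless with respect to greedy can guarantee less than $11$.

### E. Generalization

With $\gamma=\infty$, the proof of Theorem 1 uses only that $A$ is a feasible trajectory known throughout the window. SAHC can therefore be applied to itself, so that lengthening the window is also harmless.

*Corollary 1: For every baseline, there are harmless controllers with windows $w=1,2,\dots$ whose cost on each input is nonincreasing in $w$. For $w>4r$, the controller with window $w$ is $(w+4r)/(w-4r)$-competitive.*

*Proof:* Let stage $-1$ be the baseline. For $j\geqslant0$, stage $j$ applies SAHC with block length $2^j$ and $\gamma=\infty$ to stage $j-1$ if $2^j>r$. Otherwise it copies stage $j-1$. Each stage is harmless with respect to the previous one.

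Simulating stage $j$ requires a window of at most $1+\sum_{i=0}^j(2^i-1)\leqslant2^{j+1}-1$. Given $w$, we use the largest $j$ with $2^{j+1}-1\leqslant w$. Then $2^j>w/4$, and Theorem 1 gives the ratio. □

## IV. Control With a Tolerance for Harm

For $w<r$, Theorem 2 shows that $\rho(\delta)$ diverges as $\delta\to0$. We now determine how fast. The lower and upper bounds below are within an absolute constant factor when $w\leqslant r/2$ and $\delta$ is sufficiently small in terms of $w$ and $r$.

### A. Limitation of Short Windows

*Theorem 3: For fixed $w<r$ and $\delta\to0$,*

$$\rho(\delta)\geqslant(1-o(1))\,\frac{r(r-w)}{4w^2}\,\ln\frac1\delta.$$

*Proof:* The baseline will acquire many clouds where one would suffice. The controller must copy these acquisitions and can release them only slowly.

Let $n=\lceil r\rceil$. There are tier-2 clouds $0,1,\dots,n$ of capacity $1$. Their reconfiguration prices are $b_0=2\theta w$ and $b_j=1$ for $j\geqslant1$. Every operating price equals the reconfiguration price divided by $r$, and links are free. For $1\leqslant j\leqslant n$, edge cloud $j$ may use clouds $0$ and $j$, and edge cloud $j'$ may use only cloud $j$.

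Input $I$ has $T$ slots. In slot $t\leqslant n$, only edge cloud $t$ has workload, of size $1$. Later slots have no workload. Using cloud 0 alone gives

$$OPT\leqslant b_0(1+n/r)\leqslant2nb_0/r.\tag{9}$$

For $t\leqslant T-w$, input $I_t$ agrees with $I$ through slot $t+w-1$ and ends with slot $L=t+w$. In that slot, the edge clouds $j'$ with $j\leqslant\min\{L-1,n\}$ have workload $1$, and all others have none.

On these inputs, the baseline brings up cloud $j$ when edge cloud $j$ first has workload, and never releases it. On other inputs it may be defined arbitrarily. Its cost is at most $\bar A=n(1+T/r)$.

Consider a $\delta$-harmless controller on $I_t$. For $1\leqslant j\leqslant n$ and $j\leqslant u<L$, let $1-m_{ju}$ be its allocation at cloud $j$ in slot $u$. With indices in these ranges, define

$$\bar m_j=\max_um_{ju},\qquad f=\sum_j(\bar m_j-m_{jj}),\qquad \xi=\max_jm_{jj},$$

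$$N_u=\sum_{j\leqslant u}m_{ju},\qquad E_u=\sum_{j\leqslant u}m_{jj},\qquad S_t=\frac1r\sum_{u<t}N_u.$$

Cloud $j$ must be fully allocated in slot $L$, so its reconfiguration cost is at least $1-m_{jj}+\bar m_j$. Feasibility in slot $j$ requires at least $m_{jj}$ at cloud 0. Thus the controller's reconfiguration cost exceeds the baseline's by at least $f+b_0\xi$.

Before slot $t$, the controller saves at most $S_t$ in allocation cost. In slots $t,\dots,L-1$, it saves at most

$$\theta\sum\nolimits_j\bar m_j\leqslant\theta f+\theta E_{t-1}+\theta w\xi,$$

because at most $w$ indices $j$ lie in $[t,L-1]$. It saves nothing in slot $L$. Since $b_0=2\theta w$ and $\theta<1$, $\delta$-harmlessness implies

$$(1-\theta)f+\theta w\xi\leqslant Z_t\triangleq\delta\bar A+E_{t-1}+S_t.$$

We have $\xi\geqslant E_t-E_{t-1}$ and $f\geqslant N_t-E_t$. Therefore

$$E_t-E_{t-1}\leqslant\frac{Z_t}{\theta w},\qquad N_t\leqslant E_t+\frac{Z_t}{1-\theta}.\tag{10}$$

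These inequalities involve only decisions through slot $t$, so they hold on $I$ for all $t\leqslant T-w$.

Now $Z_1=\delta\bar A$ and $Z_{t+1}=Z_t+(E_t-E_{t-1})+N_t/r$. Applying (10) for $t=1,\dots,n$ gives $E_n\leqslant Z_{n+1}\leqslant C\delta\bar A$, where $C$ depends only on $w$ and $r$.

For $t>n$, we have $E_t=E_n$ and $N_t\leqslant(Z_t+E_n)/(1-\theta)$. Hence $Z_t+E_n$ grows by a factor of at most $1+1/(r-w)$ per slot, and

$$N_t\leqslant\frac{2C\delta\bar A}{1-\theta}\,e^{t/(r-w)},\quad n<t\leqslant T-w.$$

Fix $\eta\in(0,1)$ and take $T=\lfloor(1-\eta)(r-w)\ln(1/\delta)\rfloor$. Then $N_t=O(\delta^\eta\ln(1/\delta))=o(1)$ uniformly in this range. The controller pays at least $(n-o(1))(T-w-n)/r$ on $I$. By (9), its ratio is at least $(1-o(1))\,T/(2b_0)$. Substituting $b_0=2w^2/r$ and letting $\eta\to0$ completes the proof. □

### B. A Controller for Every Window

We first show that any window suffices to make the *reconfiguration* cost competitive without doing harm. We then spend the tolerance $\delta$ on the allocation cost.

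*Lemma 2: For every baseline and every $w\geqslant1$, there is a harmless controller whose trajectory $V$ satisfies $M_V\leqslant4(1+r/w)^2\,OPT$.*

*Proof:* Let $\ell=\lceil w/2\rceil$. Pad the input with slots $t\leqslant0$ in which all allocations are zero. We run $\ell$ threads, which start at slots $2-\ell,\dots,1$ and replan every $\ell$ slots. Let $V$ be their average.

At a planning slot $s$, let $\tau=s+w-1$. If $\tau<T$, the thread computes a plan $P$ on $[s,\tau]$ that minimizes its cost plus

$$\pi(P_\tau)\triangleq b\cdot[A_\tau-P_\tau]^+,$$

and executes the first $\ell$ slots. If $\tau\geqslant T$, it computes and executes a cheapest plan on $[s,T]$.

At each planning slot, the cost already paid plus the optimal objective value is at most $F_A(\min\{\tau,T\})$. For the first plan, following $A$ is a candidate. For later plans, one candidate completes the previous plan and then follows $A$, so the claim follows by induction from (2). Thus every thread is harmless, and so is $V$.

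Now let $x^*$ be optimal for the whole input. Consider a plan $P$ with $\tau<T$, and write $P_{s-1}$ for the thread's allocation before it. Define, coordinatewise,

$$k_t=\min\{P_{s-1},\dots,P_t\},\qquad d_t=P_t-k_t.$$

Then $d_{s-1}=0$, and $d$ has the same upward increments as $P$.

The plan $\max\{x^*_t,k_t\}$ is feasible. Since $k$ is nonincreasing and $k_s\leqslant P_{s-1}$, its objective value is at most $Q(s,\tau)+H_k(s,\tau)+\pi(k_\tau)$. Moreover, $\pi(k_\tau)\leqslant\pi(P_\tau)+b\cdot d_\tau$. The optimality of $P$ therefore gives

$$H_d(s,\tau)+W\leqslant Q(s,\tau),\tag{11}$$

where $W=M_d(s,\tau)-b\cdot d_\tau=\sum_{t=s}^\tau b\cdot[d_{t-1}-d_t]^+$.

For every $u\in[s+\ell-1,\tau]$, the executed reconfiguration cost is at most

$$M_d(s,u)\leqslant b\cdot d_u+W\leqslant r\,a_u\cdot d_u+W.$$

There are at least $w/2$ such slots $u$. Averaging over them and using (11) bounds the executed reconfiguration cost by $\max\{1,2r/w\}\,Q(s,\tau)$. A final plan costs at most $Q(s,T)$, so it obeys the same bound.

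Across all threads, plans have distinct starting slots, and each slot lies in at most $w$ plans. By (3), their values of $Q$ sum to at most $(w+r)\,OPT$. Dividing by $\ell\geqslant w/2$ and using $\max\{1,2r/w\}\leqslant2(1+r/w)$ proves the lemma. □

*Lemma 3: Let $U$ and $V$ be trajectories revealed online, let $0<\delta\leqslant1$, and let $\Lambda=\ln(1+1/\delta)$. One can compute online a trajectory $X$ such that*

$$F_X\leqslant(1+\delta)F_V\qquad\text{and}\qquad F_X\leqslant(8\Lambda+26)(F_U+M_V).$$

*Proof:* Let $u_t$ and $v_t$ be the total costs of $U$ and $V$ in slot $t$. Define

$$y_t=u_t+b\cdot[V_t-V_{t-1}]^+,\qquad D_t=b\cdot(U_t+V_t).$$

Then $D_0=0$, $D_t-D_{t-1}\leqslant y_t$, and $Y\triangleq\sum_ty_t=F_U+M_V$.

We set $X_t=(1-\mu_t)V_t+\mu_tU_t$. Here $\mu_0=0$, and $\mu_t$ is the projection onto $[0,1]$ of

$$(\mu_{t-1}+\delta)\exp\Big(\frac{v_t-8y_t}{4D_{t-1}}\Big)-\delta.$$

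If $D_{t-1}=0$, we instead set $\mu_t=1$ when $v_t>8y_t$, and $\mu_t=0$ otherwise.

Let $\Delta_t=\mu_t-\mu_{t-1}$ and $g_t=4D_{t-1}\ln\frac{\mu_t+\delta}{\mu_{t-1}+\delta}$. The update rule gives

$$g_t\leqslant v_t-8y_t\ \text{ if }\mu_t>0,\qquad g_t\geqslant v_t-8y_t\ \text{ if }\mu_t<1.\tag{12}$$

In particular, $-8y_t\leqslant g_t\leqslant v_t$. The inequality $p-q\leqslant p\ln(p/q)$ gives

$$4D_{t-1}\Delta_t\leqslant(\mu_t+\delta)g_t.\tag{13}$$

Write $Y_\mu=\sum_t\mu_ty_t$, $V_\mu=\sum_t\mu_tv_t$, and $J=\sum_tD_{t-1}[\Delta_t]^+$. Summation by parts gives

$$\sum\nolimits_tD_{t-1}\Delta_t=D_T\mu_T-\sum\nolimits_t\mu_t(D_t-D_{t-1})\geqslant-Y_\mu.\tag{14}$$

The cost of $X$ in slot $t$ is at most $(1-\mu_t)v_t+\mu_tu_t+D_{t-1}|\Delta_t|$. Using $u_t\leqslant y_t$, $|\Delta_t|=2[\Delta_t]^+-\Delta_t$, and (14), we obtain

$$F_X\leqslant F_V-V_\mu+2Y_\mu+2J.\tag{15}$$

First, we compare with $V$. By (13) and $g_t\leqslant v_t$, we have $4J\leqslant V_\mu+\delta F_V$. By (12), (13), and (14),

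$$V_\mu-8Y_\mu\geqslant\sum\nolimits_t\mu_tg_t\geqslant-4Y_\mu-\delta F_V,$$

so $4Y_\mu\leqslant V_\mu+\delta F_V$ as well. Substituting both bounds into (15) gives $F_X\leqslant(1+\delta)F_V$.

Afterwards, we compare with $Y$. Let $\phi_t=\ln\frac{1+\delta}{\mu_t+\delta}\in[0,\Lambda]$, so that $g_t=4D_{t-1}(\phi_{t-1}-\phi_t)$. Summation by parts gives

$$\sum\nolimits_tg_t=4\sum\nolimits_t\phi_t(D_t-D_{t-1})-4D_T\phi_T\leqslant4\Lambda Y.$$

Since $g_t\geqslant-8y_t$, it follows that $G\triangleq\sum_t[g_t]^+\leqslant(4\Lambda+8)Y$.

By (12), $F_V-V_\mu=\sum_t(1-\mu_t)v_t\leqslant G+8Y$. By (13) and $\delta\leqslant1$, we have $2J\leqslant G$. Thus (15) gives $F_X\leqslant2G+10Y\leqslant(8\Lambda+26)Y$. □

*Theorem 4: For every baseline, every $w\geqslant1$, and every $0<\delta\leqslant1$, there is a $\delta$-harmless controller with competitive ratio at most*

$$5\Big(1+\frac rw\Big)^2\Big(8\ln\Big(1+\frac1\delta\Big)+26\Big).$$

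*Proof:* Take $V$ from Lemma 2. Let $U$ be the average of the threads of Section III-B when no slot is treated as an anchor, which is AFHC. Inequality (5), without its last sum, gives $F_U\leqslant(1+r/w)\,OPT$. Hence $F_U+M_V\leqslant5(1+r/w)^2\,OPT$. Lemma 3 and $F_V\leqslant F_A$ complete the proof. □

## V. Related Work

*Prediction-Based Resource Allocation:* Lin *et al.* [2] introduced AFHC, from which we take the averaging over staggered threads. Chen *et al.* [3] studied controllers that execute only part of each plan, as ours does in Lemma 2. Lu *et al.* [4] showed that, for a single data center, look-ahead beyond the break-even interval is unnecessary. Shi *et al.* [5] combined regularization with look-ahead to obtain a ratio that decreases with $w$ and stays bounded as $r$ grows. The guarantees in these works are relative to the offline optimum.

*Guarantees Relative to a Baseline:* The closest work is that of Jiao *et al.* [1], who proved harmlessness for RFHC and RRHC. The induction (6) is their argument with a terminal charge in place of a pinned decision. It is also the classical cost-improvement argument for rollout and model predictive control [6].

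Blum and Burch [7] combined online algorithms at a multiplicative and an additive loss. Even-Dar *et al.* [8] and Kapralov and Panigrahy [9] designed learning rules that strongly favor one expert, and Daniely and Mansour [10] extended this approach to switching costs. Lemma 3 adapts that idea to a switching cost that varies over time, using the shifted entropic update of Buchbinder *et al.* [11].

Logarithmic trade-offs of this kind are known for ski rental with advice [12]. For general metrical task systems without look-ahead, staying within $1+\delta$ of an advised trajectory forces a factor exponential in $1/\delta$ [13].

Our results differ from these lines of work in requiring both guarantees from one predictive controller. To our knowledge, no earlier controller is harmless for every baseline while having a ratio that tends to $1$ with the window, and the optimal ratio under this requirement had not been determined.

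## VI. Conclusion

With exact predictions, divisible resources, and a price ratio $r$, the best competitive ratio that harmless control can guarantee for all deterministic baselines is $(w+r)/(w-r)$ when $w>r$. No finite guarantee exists for shorter windows. For $w\leqslant r/2$, a sufficiently small tolerance $\delta$ gives the optimal order $(r/w)^2\log(1/\delta)$.

We have not determined the leading constant in the latter bound, or the exact ratio for the regularized baseline of [1] in particular. Our guarantees also do not extend to inaccurate predictions, under which the baseline can no longer be simulated exactly.
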